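# How Many Noise Variables Can a Class-Wise Kernel Classifier Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse density-based classifier may handle a noise variable by giving it a large bandwidth instead of deleting it. We determine what such variables do to the error probability when their number grows at an arbitrary rate. We use Gaussian kernels on the $d$-dimensional unit cube, uniform noise variables, and fixed positive Lipschitz densities for the relevant variables.

For any bounded bandwidth $h$ common to all classes and variables, we find the exact limiting error. The noise imposes a critical width $\tau$. Taking $h<\tau$ gains no resolution, and it randomizes the decision through stable laws of index $h^2/\tau^2$.

We then treat bandwidths selected for each class by Rodeo, with a common initial bandwidth $h_0\to0$ and the kernel normalized to unit mass on the cube. With $n$ training points, and outside a trivial case, this classifier is Bayes consistent if and only if $\liminf 2\pi e\,h_0^2n^{2/d}\ge1$. An oracle that knows the relevant variables and gives them the usual rate-optimal bandwidths breaks down earlier. It loses whole classes, in decreasing order of their numbers of relevant variables.

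## 1 Introduction

When features are recorded automatically, most of them say nothing about the label, and the few that matter can differ from class to class. Chen and Chang [6, 7] exploit this by estimating each class density separately with the Rodeo algorithm of Liu, Lafferty and Wasserman [16]. Relevant variables receive small bandwidths. Noise variables remain in the product kernel at the initial bandwidth, and their kernel factor is treated as a constant [6, Section 2.3].

That factor is a product of many random terms, and it differs from one training point to the next. It is therefore natural to ask how many noise variables the classifier can carry in this way, and what it converges to when there are more.

Bandwidth choice for kernel classification in fixed dimension is studied in [12], and the accumulation of noise in linear rules in [10]. The theory of Rodeo [14, 16] gives convergence rates for $d=O(\log n/\log\log n)$. Sums of random exponentials have a transition to stable limits, known from the random energy model [9, 1]. The related threshold for importance sampling is given in [5].

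The closest works apply this transition to kernels with a prescribed bandwidth when $d$ is proportional to $\log n$, using methods of statistical physics. Biroli and Mézard [2] find stable fluctuations and condensation for a kernel density estimate. Zavatone-Veth and Pehlevan [19] find that Nadaraya–Watson smoothing on the sphere shrinks the argument of a single-index target. As far as we know, neither the limiting error of the classifier nor the behavior of data-driven bandwidths across the transition has been determined.

In this study we obtain both, for every growth rate of $d$, in the model of Section 2.

- Theorem 1 gives the limiting error for a bounded common bandwidth, in closed form for two classes. It uses log-concavity in place of sharp large deviation expansions, so one argument covers all growth rates.
- Theorem 2 gives the limiting error with Rodeo bandwidths. For $h_0=c_0/\log\log n$ and the normalized kernel, consistency ends at $d\sim\log n/\log\log\log n$.
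- Theorem 3 shows that deterministic bandwidths of the orders used in the analysis of [6] can produce a constant classifier in dimensions where Rodeo is still consistent.

We prove limits, not rates. The consistency part of Theorem 2, and Theorem 3, are proved for the kernel normalized on the cube, a boundary correction that [6] does not make. Theorem 1 and the inconsistency part of Theorem 2 also hold for the uncorrected Gaussian kernel.

## 2 Methodology

There are $c$ classes with prior probabilities $p_y>0$. Class $y$ has density
$$f_y(\mathbf x)=g_y(\mathbf x_{R_y}),\qquad \mathbf x\in[0,1]^d,$$
where $g_y$ is Lipschitz and strictly positive. The variables outside $R_y$ are thus uniform noise for class $y$. Put $r_y=|R_y|$, $R=\bigcup_yR_y$ and $r=|R|$.

The quantities $c$, $p_y$, $R_y$ and $g_y$ are fixed, while $d=d_n\to\infty$ at any rate. We observe independent training samples $\mathbf X^y_1,\dots,\mathbf X^y_{n_y}$, with $n_y/n\to p_y$. We write $L_n$ for the probability of misclassifying a new subject, averaged over the training data, and $L^\star$ for the Bayes error. These assumptions hold throughout.

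### 2.1 Class-wise kernel scores

For $x,u\in[0,1]$ let
$$K_h(x,u)=\frac{e^{-(u-x)^2/2h^2}}{\kappa_h(x)},\qquad \kappa_h(x)=\int_0^1e^{-(u-x)^2/2h^2}\,du .$$
We call this the *normalized* kernel. It makes the factor of each noise variable have mean exactly one. The *uncorrected* kernel has $h\sqrt{2\pi}$ in place of $\kappa_h(x)$.

At a test point $\mathbf x$, with bandwidths $H=\operatorname{diag}(h_1,\dots,h_d)$, put
$$W_H(\mathbf u)=\prod_{j=1}^dK_{h_j}(x_j,u_j),\qquad \hat f_y(\mathbf x;H)=\frac1{n_y}\sum_{i=1}^{n_y}W_H(\mathbf X_i^y).$$
As in Theorem 1 of [6], the predicted label is
$$\hat y=\operatorname*{argmax}_y\ n_y\hat f_y(\mathbf x;H_y).\tag{1}$$

### 2.2 Bandwidth selection

We compare three choices of $H_y$.

The *common* choice uses one bandwidth $h$ for every class and variable. The normalization then cancels, and (1) is the ordinary Gaussian kernel rule.

The *oracle* choice uses deterministic bandwidths $n^{-1/(4+r_y)+o(1)}$ on $R_y$, and $h_0$ elsewhere. These are the orders used in the proof of Theorem 1 of [6].

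The *Rodeo* choice is Algorithm 1 of [6], restated below. We take the same $h_0$ in all classes.

> **Algorithm 1: Rodeo for class $y$ at the point $\mathbf x$**
>
> **Input:** $0<\beta<1$, initial bandwidth $h_0$, and $c_n\ge1$.
>
> **Initialization:** $H=H_0=\operatorname{diag}(h_0,\dots,h_0)$, with every variable active.
>
> **While** some variable is active, sweep through the active variables $j$:
> 1. Compute $Z_{ji}=\partial W_H(\mathbf X_i^y)/\partial h_j$, their mean $Z_j$, and their sample variance $v_j^2$.
> 2. If $n_yZ_j^2>2v_j^2\log(n_yc_n)$, replace $h_j$ by $\beta h_j$. We then say that $(H,j)$ *passes*. Otherwise make $j$ inactive.
>
> **Output:** the final $H$.

### 2.3 The critical width and the limiting rule

Define
$$D(h)=\int_0^1\!\!\int_0^1K_h(x,u)\log K_h(x,u)\,du\,dx .$$
This function decreases continuously from $\infty$ to $0$. The *critical width* $\tau_n$ is the solution of
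$$d\,D(\tau_n)=\log n .$$
As verified at the start of Section 4,
$$\tau_n^2\sim\frac{n^{-2/d}}{2\pi e}\quad\text{if }d=o(\log n),\qquad \tau_n^4\asymp\frac d{\log n}\quad\text{if }\frac d{\log n}\to\infty.\tag{2}$$

For $0<w<\infty$, the density of class $y$ blurred at width $w$ is
$$f_{y,w}(\mathbf x)=\int f_y(\mathbf u)\prod_{j\in R}K_w(x_j,u_j)\,d\mathbf u_R .$$
By continuity we set $f_{y,0}=f_y$ and $f_{y,\infty}=1$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $m\in[0,\infty]$, let $M_1,\dots,M_c$ be independent copies of
$$M=\begin{cases}1/\Gamma_1,&m=0,\\ \big(\sum_i\Gamma_i^{-1/m}\big)^m,&0<m<1,\\ 1,&m\ge1.\end{cases}$$
The series is a positive stable variable of index $m$ [15]. We write $\mathcal R(m,w)$ for the error probability of the randomized rule
$$\mathbf x\mapsto\operatorname*{argmax}_y\ p_yf_{y,w}(\mathbf x)M_y .\tag{3}$$

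Ties do not affect this value. For $m<1$ they have probability zero. For $m\ge1$ and $w=0$, tied labels are equally good. For $m\ge1$ and $0<w<\infty$, a tie on a set of positive measure forces $p_yf_y=p_{y'}f_{y'}$, because Gaussian convolution is injective and its output is analytic. The case $m\ge1$, $w=\infty$ will not occur.

For $m=0$, rule (3) draws label $y$ with probability proportional to $p_yf_{y,w}(\mathbf x)$. Hence $\mathcal R(0,0)$ is the limiting nearest neighbor error of Cover and Hart [8], and $\mathcal R(0,\infty)=1-\sum_yp_y^2$. For $m\ge1$, $\mathcal R(m,0)=L^\star$.

For two classes put
$$\Delta_w=\frac{p_1f_{1,w}-p_2f_{2,w}}{p_1f_{1,w}+p_2f_{2,w}}.$$
When $0<m<1$, rule (3) takes the sign of a strictly stable variable of index $m$ and skewness $\Delta_w$. By Zolotarev's formula [20], that variable is positive with probability $\frac12+\frac1{\pi m}\arctan(\Delta_w\tan\frac{\pi m}2)$. With $\mathbf X$ denoting a new subject, it follows that
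$$\mathcal R(m,w)=\frac12-\frac1{\pi m}\,E\Big[\Delta_0(\mathbf X)\arctan\Big(\Delta_w(\mathbf X)\tan\frac{\pi m}2\Big)\Big].\tag{4}$$

## 3 Numerical Results

The entries in this section are evaluations of the limits proved in Section 4. They are not simulations. Iterated logarithms grow slowly, so we make no claim about the sample sizes used in [6].

### 3.1 Two-group example

Table 1 evaluates the conditional version of (4), with $w=0$, at a point where the larger posterior probability is $\eta$.

| $\eta$ | $m=0$ | $m=1/4$ | $m=1/2$ | $m=3/4$ | $m\ge1$ |
|---|---|---|---|---|---|
| 0.60 | 0.480 | 0.479 | 0.475 | 0.462 | 0.400 |
| 0.75 | 0.375 | 0.370 | 0.352 | 0.313 | 0.250 |
| 0.90 | 0.180 | 0.174 | 0.156 | 0.129 | 0.100 |

*Table 1. Limiting conditional error probabilities.*

### 3.2 Example with an increasing number of noise variables

Take $h_0=c_0/\log\log n$, as in [6], and put $d^\star=\log n/\log\log\log n$. Theorem 2 gives Table 2.

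| Dimension | Limiting error |
|---|---|
| $d\le(1-\epsilon)d^\star$ | Bayes error $L^\star$ |
| $2\pi e\,h_0^2n^{2/d}\to m\in(0,1)$ | $\mathcal R(m,0)$ |
| $d\ge(1+\epsilon)d^\star$ and $d=o(\log n)$ | Cover–Hart error $\mathcal R(0,0)$ |
| $d/\log n\to a\in(0,\infty)$ | $\mathcal R(0,D^{-1}(1/a))$ |
| $d/\log n\to\infty$ | $1-\sum_yp_y^2$ |

*Table 2. The Rodeo classifier with the normalized kernel.*

### 3.3 Three groups with different numbers of relevant variables

Let $(r_1,r_2,r_3)=(1,2,6)$ and $d/d^\star\to\alpha$. Theorems 2 and 3 give Table 3.

| Range of $\alpha$ | Oracle bandwidths | Rodeo bandwidths |
|---|---|---|
| $(0,\,2/5)$ | Bayes rule | Bayes rule |
| $(2/5,\,2/3)$ | Bayes rule among classes 1 and 2 | Bayes rule |
| $(2/3,\,4/5)$ or $(4/5,\,1)$ | always class 1 | Bayes rule |

*Table 3. Limiting rules with the normalized kernel.*

## 4 Asymptotic Properties

Below, $\mathbf U$ is uniform on the cube and $n$ is large. The positive constants $C$ and $\delta$ may change from line to line. They depend only on the fixed model, on $\beta$, and on the limit $m$ when $m<1$.

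We use two known facts.

**(F1)** If $T$ is convex on the cube, then $t\mapsto P(T(\mathbf U)\le t)$ is log-concave [17].

**(F2)** Let $\varphi$ be a continuous log-concave density on $\mathbb R$, with distribution function $\Phi$ and standard deviation $\sigma$. Then $\sup\varphi\asymp1/\sigma$ [4, Appendix B], every mode is within $C\sigma$ of the mean [13], and $\min(\Phi,1-\Phi)\le C\sigma\varphi$ [3]. These constants are absolute.

We also need some estimates for one coordinate. Let $D(h,x)$ and $V(h,x)$ be the mean and variance of $\log K_h(x,u)$ when $u$ has density $K_h(x,\cdot)$. Put $\omega(h)=\min(1,h^{-4})$. Uniformly in $h$ and $x$,
$$V(h,x)\asymp\omega(h),\qquad \frac{\partial D(h,x)}{\partial\log h^{-2}}=V(h,x),\tag{5}$$
$$|D(h,x)-D(h)|\le C\omega(h),\qquad D(h,x)=-\log\kappa_h(x)+O(1).\tag{6}$$

The identity in (5) follows by differentiation. For $h\le1$, the variable $(u-x)/h$ is standard normal conditioned on an interval that contains $0$ and has length at least one. This gives $V\asymp1$, $\kappa_h\asymp h$ and $D(h,x)=\log(1/h)+O(1)$. For $h\ge1$ we have $K_h\asymp1$, so $V\asymp h^{-4}$, and integration gives $D(h,x)\asymp h^{-4}$. This proves (5) and (6). By dominated convergence, $D(h)=-\frac12\log(2\pi eh^2)+o(1)$ as $h\to0$, and (2) follows.

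Note also that $\kappa_h(x)$ increases with $h$, while $\kappa_h(x)/h$ decreases.

Finally, $EW_H(\mathbf U)=1$, and $f_y$ is bounded and Lipschitz. Splitting $W_H=\min(W_H,b)+(W_H-b)_+$ gives, for every $b>0$,
$$E\big|\hat f_y-E\hat f_y\big|\le C\,E(W_H(\mathbf U)-b)_++C\sqrt{b/n},\qquad \big|E\hat f_y-f_y(\mathbf x)\big|\le C\max_jh_j .\tag{7}$$

**Theorem 1.** *Use a deterministic common bandwidth $h=h_n$ with $\sup_nh_n<\infty$, and either kernel. Suppose that*
$$h_n^2/\tau_n^2\to m\in[0,\infty],\qquad \max(h_n,\tau_n)\to w\in[0,\infty].$$
*Then $L_n\to\mathcal R(m,w)$.*

*Proof.* Write $\tau=\tau_n$, $m_n=h^2/\tau^2$, and $\kappa^R_s=\prod_{j\in R}\kappa_s(x_j)$. Put $\Sigma=d\,\omega(\tau)$. This equals $d$ when $\tau\le1$ and has order $\log n$ otherwise, so $\Sigma\to\infty$.

Let $\Omega_n$ be the set of noise coordinates $(x_j)_{j\notin R}$ for which
$$\Big|\sum_{j\notin R}D(\tau,x_j)-(d-r)D(\tau)\Big|\le\Sigma^{3/4}.$$
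By (6) and Chebyshev's inequality, its probability tends to one. We fix $\mathbf x_R$ and an arbitrary sequence of noise coordinates in $\Omega_n$, and find the limiting behavior of $\hat y$. Dominated convergence then gives the theorem.

*Step 1: the lower tail of the noise distance.* Put
$$T_0(\mathbf u)=\tfrac12\sum_{j\notin R}(u_j-x_j)^2,\qquad F(t)=P(T_0(\mathbf U)\le t),\qquad \ell=\log F.$$
By (F1), $\ell$ is concave.

For $\theta>0$, give the noise coordinates the density $\exp(-\theta T_0-\Lambda_\theta)$, where $\Lambda_\theta$ is the normalizing constant. The logarithm of this density has mean and variance
$$D_\theta=\sum_{j\notin R}D(\theta^{-1/2},x_j),\qquad V_\theta=\sum_{j\notin R}V(\theta^{-1/2},x_j).$$
Add an independent standard exponential variable to $\theta T_0$. The sum has the log-concave density
$$s\mapsto e^{-s-\Lambda_\theta}F(s/\theta),$$
with mean $1-D_\theta-\Lambda_\theta$ and variance $V_\theta+1$. Let $\theta t_\theta$ be a mode. Then $\theta$ is a supergradient of $\ell$ at $t_\theta$, and (F2) gives
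$$\ell(t_\theta)=-D_\theta+O\big(\sqrt{V_\theta+1}\big).$$

Take $\epsilon_n=\Sigma^{-1/8}$ and $\theta_\pm=(1\pm\epsilon_n)\tau^{-2}$. By (5), $V_\theta\asymp\Sigma$ on $[\theta_-,\theta_+]$, and therefore
$$\pm\big(D_{\theta_\pm}-D_{\tau^{-2}}\big)\asymp\Sigma^{7/8}.$$
By (6), $\log(n\kappa_\tau^R)=(d-r)D(\tau)+O(1)$. Together with the definition of $\Omega_n$, these estimates give
$$\ell(t_{\theta_+})+\log(n\kappa_\tau^R)\to-\infty,\qquad \ell(t_{\theta_-})+\log(n\kappa_\tau^R)\to+\infty .$$

Hence some $t_n\in(t_{\theta_+},t_{\theta_-})$ satisfies $n\kappa_\tau^RF(t_n)=1$. All slopes of $\ell$ on this interval lie in $[\theta_-,\theta_+]$. In particular, the distances from $t_n$ to both endpoints, divided by $\tau^2$, tend to infinity. By concavity, for every real $v$,
$$G_n(v):=\frac{F(t_n+\tau^2v)}{F(t_n)}\to e^v,\qquad G_n(v)\le e^{v+\epsilon_n|v|}.\tag{8}$$

*Step 2: the nearest training points.* Let $T(\mathbf u)=\frac12|\mathbf u-\mathbf x|^2$ and $v_i^y=(T(\mathbf X_i^y)-t_n)/\tau^2$. With $a=|\mathbf u_R-\mathbf x_R|^2/2\tau^2$,
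$$\nu_y(v):=n_yP(v_1^y\le v)=\frac{n_y}{n\kappa_\tau^R}\int f_y(\mathbf u)\,G_n(v-a)\,d\mathbf u_R .$$
The convergence in (8) is locally uniform, because $G_n$ is monotone. With the bound in (8), this gives
$$\sup_{a\ge0}e^{a/2}\,|G_n(v-a)-e^{v-a}|\to0.$$
Moreover $\int e^{-a/2}d\mathbf u_R=\kappa^R_{\sqrt2\tau}\le2^{r/2}\kappa_\tau^R$. Therefore
$$\nu_y(v)=p_yf_{y,\tau}(\mathbf x)e^v+o(1)\quad(v\in\mathbb R),\qquad \nu_y(v)\le Ce^{(1+\epsilon_n)v}\quad(v\ge0).\tag{9}$$

*Step 3: the case $m<1$.* Here $\tau\to w$. Put $q_y=p_yf_{y,w}(\mathbf x)>0$. By (9) and the Poisson limit theorem for independent points [18, Proposition 3.21], the points $(v_i^y)_i$ converge to a Poisson process of intensity $q_ye^v\,dv$. The limiting points are $\log(\Gamma_i/q_y)$, independently for different classes.

Up to a factor common to all classes, the score in (1) is $S_y=\sum_ie^{-v_i^y/m_n}$. If $m>0$, then (9) gives, for $L\ge0$,
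$$E\sum_{i:\,v_i^y>L}e^{-v_i^y/m_n}\le\int_L^\infty m_n^{-1}e^{-v/m_n}\nu_y(v)\,dv\le Ce^{-\delta L}.$$
Letting $n\to\infty$ and then $L\to\infty$ shows that $S_y^{m_n}$ converges in law to $q_yM_y$.

If $m=0$, the same estimate shows that $\sum_ie^{-2v_i^y}$ is bounded in probability. With $B_y=\max_ie^{-v_i^y}$,
$$B_y\le S_y^{m_n}\le B_y^{1-2m_n}\Big(\sum_ie^{-2v_i^y}\Big)^{m_n}.$$
Thus $S_y^{m_n}$ again converges in law to $q_yM_y$. The limits are independent and have continuous laws, so the law of $\hat y$ converges to that of (3).

*Step 4: the case $m\ge1$.* Here $h\to w$. Fix $L>0$, put $t^*=t_n-\tau^2L$, and let
$$\chi_i^y=\min\big\{1,\ \exp\big(-(T(\mathbf X_i^y)-t^*)/h^2\big)\big\}.$$
By (9), no term is truncated with probability at least $1-Ce^{-L}-o(1)$. On that event the scores are proportional to $\sum_i\chi_i^y$.

Now put $a=|\mathbf u_R-\mathbf x_R|^2/2h^2$. Given relevant coordinates $\mathbf u_R$, the mean of $\chi_i^y$ is
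$$\Psi(a)=\int_0^\infty e^{-s}F\big(t^*+h^2(s-a)\big)\,ds .$$
By (8), $F(t^*-h^2s)\le F(t_n)e^{-s/2}$ for $s\ge0$. Hence
$$0\le\Psi(a)-e^{-a}\Psi(0)=e^{-a}\int_0^ae^sF(t^*-h^2s)\,ds\le2F(t_n)e^{-a/2}.$$
Also
$$\frac{\Psi(0)}{F(t_n)}=\int_0^\infty e^{-s}G_n(m_ns-L)\,ds\to\infty$$
by Fatou's lemma, since the integrand has lower limit at least $e^{-L}$ at every $s>0$.

Integrating over $\mathbf u_R$, we obtain
$$E\sum_i\chi_i^y=a_n\{p_yf_{y,w}(\mathbf x)+o(1)\},\qquad a_n=n\kappa_h^R\Psi(0)=\frac{\kappa_h^R}{\kappa_\tau^R}\,\frac{\Psi(0)}{F(t_n)}\to\infty .$$
The summands lie in $[0,1]$, so the variance of the sum is at most its mean. Therefore $a_n^{-1}\sum_i\chi_i^y\to p_yf_{y,w}(\mathbf x)$ in probability. Since $L$ is arbitrary, $\hat y$ maximizes $p_yf_{y,w}(\mathbf x)$ with probability tending to one. ∎

Rodeo gives each class its own random bandwidths, so Theorem 1 does not apply to it directly. The next proof shows that its use of the *sample* variance protects it. With high probability, it reduces a bandwidth only when the resulting estimate still obeys a law of large numbers.

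**Theorem 2.** *Select the bandwidths of every class by Algorithm 1, with the normalized kernel, fixed $\beta$, and a common deterministic initial bandwidth $h_0\to0$. Suppose that*
$$\bar m_n:=2\pi e\,h_0^2n^{2/d}\to m\in[0,\infty],\qquad \tau_n\to w\in[0,\infty].$$
*Then $L_n\to\mathcal R(m,w)$, and $w=0$ whenever $m>0$. With probability tending to one, no class $y$ reduces a bandwidth outside $R_y$ at the test point.*

*If $m<1$, then with probability tending to one no bandwidth is reduced at all. In this case the same conclusions hold for the uncorrected kernel.*

*Proof.* If $m>0$, then $d=o(\log n)$, so $w=0$ and $h_0^2/\tau_n^2\to m$ by (2). If $m=0$, then $h_0^2/\tau_n^2\to0$. This follows from (2) when $w=0$, and from $h_0\to0$ when $w>0$. By Theorem 1, the rule with common bandwidth $h_0$ therefore has limiting error $\mathcal R(m,w)$. We compare Rodeo with that rule.

*Step 1: a bound on the probability of passing.* Fix $y$, $\mathbf x$, $j$, and $H$ with all bandwidths at most $1/2$. For $b>0$ put
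$$\xi=\frac{u_j-x_j}{h_j},\qquad \zeta(\mathbf u)=\frac{W_H(\mathbf u)}b\,(\xi^2-\mu),\qquad \zeta_i=\zeta(\mathbf X_i^y).$$
Here $\mu=\int\xi^2K_{h_j}(x_j,u_j)\,du_j\in[0,1]$ for the normalized kernel, and $\mu=1$ for the uncorrected kernel.

The $Z_{ji}$ are proportional to the $\zeta_i$, and $v_j^2\ge n_y^{-1}\sum_iZ_{ji}^2-Z_j^2$. Hence, if $(H,j)$ passes, then
$$\Big(\sum_i\zeta_i\Big)^2>\frac{2n_y\log n_y}{n_y+2\log n_y}\sum_i\zeta_i^2\ \ge\ \log n\sum_i\zeta_i^2 .$$

We bound this self-normalized sum by truncation, a standard device for such sums; see [11]. Put
$$\psi(t)=\max(-1,\min(t,1)),\qquad Q=n_yE\psi(\zeta_1)^2,\qquad A=n_y|E\psi(\zeta_1)|.$$
By the Chernoff and Bernstein inequalities, with probability at least $1-4e^{-Q/8}$,
$$Q/2\le\sum_i\psi(\zeta_i)^2\le2Q,\qquad \Big|\sum_i\psi(\zeta_i)\Big|\le A+Q .$$
On this event at most $2Q$ terms have $|\zeta_i|>1$, and $\sum_i\zeta_i^2\ge Q/2$. Applying the Cauchy–Schwarz inequality to those terms gives
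$$\frac{|\sum_i\zeta_i|}{(\sum_i\zeta_i^2)^{1/2}}\le\sqrt{2Q}+\frac{A+Q}{\sqrt{Q/2}}.$$
Consequently
$$3\sqrt Q+2A/\sqrt Q\le\sqrt{\log n}\quad\Longrightarrow\quad P\big((H,j)\text{ passes}\big)\le4e^{-Q/8}.\tag{10}$$

*Step 2: dimension-free bounds on $Q$ and $A$.* Put
$$Q_0=nP(W_H(\mathbf U)>b),\qquad Q_k=nE\,\psi(W_H(\mathbf U)/b)^k\quad(k=1,2).$$
Then $Q_0\le Q_2$, and $b$ can be chosen to give $Q_2$ any value in $(0,n)$. We claim that for both kernels
$$Q\asymp Q_2,\qquad A\le CQ_1,\tag{11}$$
and that for the normalized kernel
$$A\le CQ_2\quad(j\notin R_y),\qquad A\le C(Q_2+h_jQ_1)\quad(j\in R_y).\tag{12}$$

To prove this, fix all coordinates except $u_j$. Then $W_H/b=ze^{-\xi^2/2}$ for some $z>0$. The variable $\xi$ ranges over an interval $I$ containing $[0,1]$ or $[-1,0]$. Note that $|\xi^2-\mu|\ge1/32$ outside a set of length at most $1/2$. The integrals below are over $\xi\in I$, and $k=1,2$.

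If $z\le1$, then $\psi$ changes neither $\zeta$ nor $W_H/b$. Both $\int|\psi(\zeta)|^k$ and $\int\psi(W_H/b)^k$ have order $z^k$, and $\int|\xi\psi(\zeta)|\le Cz$. For the normalized kernel, $\int\psi(\zeta)=0$.

If $z>1$, put $\rho=\sqrt{1+2\log z}$. Both $\int|\psi(\zeta)|^k$ and $\int\psi(W_H/b)^k$ now have order $|I\cap[-\rho,\rho]|$, which is at least one. The lower bounds hold because $ze^{-\xi^2/2}\ge e^{-1/2}$ on $[-\rho,\rho]$. For the upper bounds, $|I\cap[-2\rho,2\rho]|\le2|I\cap[-\rho,\rho]|$, and the range $|\xi|>2\rho$ contributes $O(1)$.

In both cases, for the normalized kernel,
$$\Big|\int\psi(\zeta)\Big|\le C\int\psi(W_H/b)^2,\qquad \int|u_j-x_j|\,|\psi(\zeta)|\le C\int\big\{\psi(W_H/b)^2+h_j\psi(W_H/b)\big\}.$$
Now integrate over the other coordinates. Since $f_y\asymp1$, we obtain (11). Replacing $u_j$ by $x_j$ changes $f_y(\mathbf u)$ by at most $C|u_j-x_j|$, and does not change it when $j\notin R_y$. This gives (12).

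*Step 3: the case $m<1$, for either kernel.* We show that, with probability tending to one, no pair $(H_0,j)$ passes. By passing to subsequences, it is enough to treat two ranges of $d$.

Suppose first that $d\le\log^5n$. Let $\bar F(t)=P(T(\mathbf U)\le t)$, with $T=\frac12|\mathbf u-\mathbf x|^2$, and let $\bar F(\bar t)=1/n$. The volume of a ball gives $\bar F(t)\le(4\pi et/d)^{d/2}$, so $d/(2\bar t)\le2\pi e\,n^{2/d}$. Shrinking toward $\mathbf x$ inside the convex cube shows that $\bar F(t)/t^{d/2}$ is nonincreasing. Therefore
$$\bar F(t+h_0^2s)\le\bar F(t)\,e^{\bar m_ns}\qquad(t\ge\bar t,\ s\ge0).$$
Write $W_{H_0}/b=\exp(-(T-t_b)/h_0^2)$. Applying the last bound at $t=\max(t_b,\bar t)$ gives
$$Q_1=n\int_0^\infty e^{-s}\bar F(t_b+h_0^2s)\,ds\le\frac{\max(Q_0,1)}{1-\bar m_n}.$$
Choose $b$ so that $Q_2$ is a sufficiently small constant multiple of $\log n$. Then $A\le CQ_2$ by (11), and (10) shows that each pair passes with probability at most $4n^{-\delta}$. A union bound over $j$ and $y$ finishes this range.

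Suppose next that $d>\log^5n$. By (2), $\tau_n^2/h_0^2\ge\delta d^{2/5}$, which is of larger order than $\log(nd)$. By Step 3 of the proof of Theorem 1, the gap between the two smallest $v_i^y$ has a strictly positive limit in law. Hence, with probability tending to one, the largest weight $W_{H_0}(\mathbf X_i^y)$ exceeds every other weight in its class by a factor $(nd)^6$.

Each $Z_{ji}$ is proportional to its weight times $(X_{ij}^y-x_j)^2-\mu h_0^2$. With probability $1-O((nd)^{-1/2})$, all these multipliers have absolute value in $[(nd)^{-3},1]$. For every $j$, one term then exceeds the sum of the absolute values of the others. Thus $(\sum_i\zeta_i)^2\le4\sum_i\zeta_i^2$, and no pair passes.

This proves all assertions for $m<1$.

*Step 4: the case $m\ge1$.* Now $d\le\log n$, and the kernel is normalized. All bounds in this step are uniform in $\mathbf x$.

If $j\notin R_y$, then (10)–(12), with $Q_2$ a small multiple of $\log n$, show that $(H,j)$ passes with probability at most $4n^{-\delta}$. Until some noise variable passes, noise variables are tested only in the first sweep, at one of at most $2^r$ matrices $H$. The probability that any of them ever passes is therefore $O(dn^{-\delta})\to0$.

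For the remaining tests, put $J=\min(1/h_j,\ \delta_1\log n)$ and choose $b$ so that $Q_2=J$. Call $(H,j)$ *safe* if
$$h_jQ_1\ge\delta_2\sqrt{J\log n}.$$
Here $\delta_1$ and $\delta_2$ are small constants, the same for all classes. Given $\mathbf x$, safety is a deterministic property that does not involve the class. By (10)–(12),
$$(H,j)\text{ not safe}\quad\Longrightarrow\quad P\big((H,j)\text{ passes}\big)\le4e^{-\delta/h_j}+4n^{-\delta}.\tag{13}$$

We next show that safety implies a law of large numbers. Let
$$\varphi(s)=e^sP(W_H(\mathbf U)>e^s).$$
This is the density of $\log W_H(\mathbf u)$ minus an independent standard exponential variable, when $\mathbf u$ has density $W_H$. It is log-concave by (F1), and its variance is at most $Cd$ by (5). Its distribution function is $\Phi(s)=E\min(W_H(\mathbf U),e^s)$.

At $s=\log b$ we have $\varphi/\Phi=Q_0/Q_1\le J/Q_1$. By (F2), $\Phi(1-\Phi)\le C\sqrt d\,\varphi$. Thus a safe pair satisfies
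$$E(W_H(\mathbf U)-b)_+=1-\Phi(\log b)\le\frac{C\sqrt d\,J}{Q_1}\le Ch_j\sqrt{\frac{Jd}{\log n}}\le C\sqrt{h_j}.$$
It also satisfies $b\le n/Q_1\le Cnh_j$.

Let $H'$ be either $H$ or the result of multiplying $h_j$ by $\beta$. Then $W_{H'}\le W_H/\beta$. Applying (7) at the level $b/\beta$ gives, for every class,
$$(H,j)\text{ safe}\quad\Longrightarrow\quad E\big|\hat f_y(\mathbf x;H')-E\hat f_y(\mathbf x;H')\big|\le C\sqrt{h_j}.\tag{14}$$

Number the sweeps $t=0,1,\dots$. If no noise variable passes, sweep $t$ can test only pairs from a fixed list of at most $r(t+2)^r$ pairs, each with $h_j=h_0\beta^t$. No pair is safe at $t_{\max}=\lceil2\log n/\log(1/\beta)\rceil$, because $Q_1\le n$.

Summed over the lists with $t\le t_{\max}$, the bounds (13) tend to zero, and the bounds (14) total $O(\sqrt{h_0})$. All biases are $O(h_0)$ by (7). With probability tending to one, the algorithm therefore stops after passing only safe pairs. Each class then either keeps $H_0$ or ends with the estimate $f_y(\mathbf x)+o_P(1)$.

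Finally, the safety of $(H_0,j)$ does not depend on $j$, so there are two cases.

- If $H_0$ is not safe, all classes keep $H_0$ with probability tending to one. Rodeo then agrees with the common-bandwidth rule.
- If $H_0$ is safe, (14) also gives $\hat f_y(\mathbf x;H_0)=f_y(\mathbf x)+o_P(1)$ for every class. Both rules then choose a label for which $p_yf_y(\mathbf x)$ is within $o_P(1)$ of the maximum.

Since $L_n=1-\int E[p_{\hat y}f_{\hat y}(\mathbf x)]\,d\mathbf x$, the two error probabilities differ by $o(1)$. ∎

The oracle has no such protection. Its small bandwidths leave class $y$ with about $n^{4/(4+r_y)}$ useful training points, so each class has its own critical dimension.

**Theorem 3.** *Use the oracle bandwidths and the normalized kernel, and put $\alpha_y=4/(4+r_y)$. Suppose that $h_0\to0$ and*
$$\frac{d\log(1/h_0)}{\log n}\to\alpha\in(0,\infty)\setminus\{\alpha_1,\dots,\alpha_c\}.$$
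*Let $\mathcal Y_\alpha=\{y:\alpha_y>\alpha\}$.*

*(a) If $\mathcal Y_\alpha$ is nonempty, then $P(\hat y\in\mathcal Y_\alpha)\to1$ and*
$$L_n\to1-\int\max_{y\in\mathcal Y_\alpha}p_yf_y(\mathbf x)\,d\mathbf x .$$

*(b) If $\mathcal Y_\alpha$ is empty, then $P(r_{\hat y}=\min_yr_y)\to1$.*

*Proof.* The assumptions, together with $d\to\infty$, give $d=o(\log n)$ and $\log(1/h_0)=o(\log n)$. Fix $\mathbf x$ and write $W=W_{H_y}$.

For (a) we use the truncation argument of Chatterjee and Diaconis [5]. Let $P_W$ be the law with density $W$. Under $P_W$, the variable $\log W$ has variance $O(d)$ and mean
$$\sum_j\log(1/h_j)+O(d)=\big(1+\alpha-\alpha_y+o(1)\big)\log n .$$
Take $0<\epsilon<|\alpha-\alpha_y|$.

If $\alpha<\alpha_y$, let $b=n^{1-\epsilon}$. Then $E(W(\mathbf U)-b)_+\le P_W(W>b)\to0$. By (7), $\hat f_y\to f_y(\mathbf x)>0$ in probability.

If $\alpha>\alpha_y$, let $b=n^{1+\epsilon}$. The probability that some training weight exceeds $b$ is at most $Cn/b\to0$. The other weights contribute at most $CP_W(W\le b)\to0$ to $E\hat f_y$. Hence $\hat f_y\to0$ in probability. These two limits prove (a).

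For (b), put $\gamma_y=1-\alpha_y/\alpha\in(0,1)$ and
$$N_y=\min_i\sum_j(X_{ij}^y-x_j)^2/h_j^2 .$$
Fix $\gamma\in(0,1)$ and let $\rho=h_0^{-\gamma}$, so that $\rho h_j\le1$ for all $j$. Consider the part of the cube where $\sum_j(u_j-x_j)^2/h_j^2\le d\rho^2$. It contains a box of volume $\prod_j\rho h_j$, and it lies in an ellipsoid of volume at most $(2\pi e)^{d/2}\prod_j\rho h_j$.

The expected number of training points of class $y$ in this set is therefore $n^{\alpha_y-(1-\gamma)\alpha+o(1)}$. This tends to infinity for $\gamma>\gamma_y$ and to zero for $\gamma<\gamma_y$. Thus $N_y=d\,h_0^{-2\gamma_y+o_P(1)}$.

The normalizing constant of $W$ has logarithm $O(\log n)$, and $\log n=d\,h_0^{o(1)}$. It follows that
$$-\log(n_y\hat f_y)=\tfrac12N_y+O(\log n)=d\,h_0^{-2\gamma_y+o_P(1)}.$$
With probability tending to one, the largest score belongs to a class with the smallest $\gamma_y$, which is a class with the smallest $r_y$. ∎

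Throughout the range $\alpha<1$ we have $\bar m_n\to\infty$, so Rodeo remains consistent while the oracle loses classes. The sample size that Rodeo needs is as follows.

**Corollary 1.** *Suppose that the functions $p_yf_y$ are not all identical. The Rodeo classifier with the normalized kernel and a common initial bandwidth $h_0\to0$ satisfies $L_n\to L^\star$ if and only if $\liminf2\pi e\,h_0^2n^{2/d}\ge1$, that is,*
$$\log n\ \ge\ \frac d2\log\frac1{2\pi e\,h_0^2}-o(d).$$
*For $h_0=c_0/\log\log n$, it is consistent if $\limsup d/d^\star<1$ and inconsistent if $\limsup d/d^\star>1$, where $d^\star=\log n/\log\log\log n$.*

*Proof.* Every subsequence has a further subsequence along which $\bar m_n$ and $\tau_n$ converge in $[0,\infty]$, and Theorem 2 applies there. If $m\ge1$, the limit is $\mathcal R(m,0)=L^\star$.

If $m<1$, rule (3) gives every label positive probability at every point, because the $M_y$ have full support on $(0,\infty)$. Some label is suboptimal on a set of positive measure, so $\mathcal R(m,w)>L^\star$.

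The last assertion follows from
$$\log\bar m_n=\frac{2\log n}d-2\log\log\log n+O(1).\qquad∎$$
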